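# Exact worst-case bounds for passing from dual to primal sequences in convex programming

Claude

*Autonomous unpublished manuscript*

Rockafellar proved that, for a convex program with finite asymptotic optimal value, one approximate minimization of the penalty Lagrangian per term turns a bounded dual maximizing sequence into an asymptotically minimizing primal sequence. We determine what can be achieved with $N$ minimizations per term, the penalty parameter $r$ being fixed. If the dual gap is $\varepsilon$ and the minimizations are exact, an explicit recursion reduces the constraint violation to at most $(\varepsilon/r)^{1/2}/(1+\sqrt2(N-1))$. When the number of constraints is unrestricted, no deterministic method that sees only the minimizers and their function values has a better guarantee. Within the same class of methods, if a dual solution is also known to lie within distance $R$, we find an optimal method for every $N$ and every weighting of objective against feasibility. The optimal violation is at most $\pi R/(2rN^2)$, and the constant $\pi/2$ is sharp. The convergence theorem also covers inexact minimization.

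## 1. Introduction

The constraints in a convex program

$$\text{minimize } f_0(x) \text{ over } x\in X, \quad\text{subject to } f(x)=(f_1(x),\dots,f_m(x))\le 0, \tag{P}$$

can be absorbed into the penalty Lagrangian and its dual function,

$$L_r(x,y)=f_0(x)+\frac1{4r}\Big(|(y+2rf(x))_+|^2-|y|^2\Big),\qquad g_r(y)=\inf_{x\in X}L_r(x,y).$$

Here $r>0$ is fixed, $|\cdot|$ is the Euclidean norm, and positive parts are taken by coordinates. We call $\sup g_r-g_r(y)$ the *gap* of $y$, and $|f(x)_+|$ the *violation* of $x$.

The link between maximizing $g_r$ and solving (P) is a theorem of Rockafellar [18, Theorem 4.1]. Suppose that the asymptotic optimal value of (P) is finite, that $\{y^k\}$ is a bounded maximizing sequence for $g_r$, and that $x^k$ minimizes $L_r(\cdot,y^k)$ to within $\alpha_k\to0$. Then $\{x^k\}$ is asymptotically minimizing. For an exact minimizer at a vector of gap $\varepsilon$, the proof bounds the violation by $(\varepsilon/r)^{1/2}$. Related estimates appear in [13, 14], and the sequences produced by particular multiplier methods are studied in [1, 9, 19].

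More can be extracted from a dual vector if $N$ minimizations are spent on it. The gradient-reducing methods of Kim and Fessler [11] and of Lee, Park and Ryu [12], applied to the dual, give violation at most $(\sqrt2+o(1))(\varepsilon/r)^{1/2}/N$. If a dual solution lies within distance $R$, averaging along an accelerated method gives the order $R/(rN^2)$; see [14, 15], and [7] on the certificates implicit in such guarantees. The best constant known to us in this case is $2$, which comes from Güler's second proximal method [8] (see the remark ending Section 5).

We improve both bounds and show that the new ones cannot be improved. Theorem 3.1 contains Rockafellar's theorem as the case $N=1$. With exact minimizations it gives violation at most

$$\frac{(\varepsilon/r)^{1/2}}{1+\sqrt2\,(N-1)},\tag{1.1}$$

asymptotically half the bound just quoted. Its recursion uses no knowledge of $\varepsilon$, $R$ or $N$.

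Theorem 4.1 gives the exact minimax error for all $N$, $\varepsilon$ and $R$, with any weight on the objective, again for exact minimizations. In Section 5 we deduce that (1.1) is optimal whenever $R\ge2N(r\varepsilon)^{1/2}$, and that the constant $2$ is to be replaced by $\pi/2$. We also find the asymptotic transition between these two regimes.

The orders of convergence were thus known, and our contribution is the exact values and the methods attaining them. Optimality always refers to deterministic methods that learn about $f_0$ and $f$ only through minimizers of $L_r$ and the function values there, with $m$ unrestricted.

Several ideas are borrowed. The design of methods by optimizing the weights in a sum of inequalities follows Drori and Teboulle [6] and Drori and Taylor [5]. Diakonikolas and Jordan [3] observed in continuous time that frictionless motion makes the average gradient small, and the recursion of Theorem 3.1 is a discrete motion of that kind. Our treatment of errors is in the spirit of [2]. The lower bound uses a resisting oracle [16] and chains of orthogonal vectors, as do the exact bounds for function values in [4, 10].

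## 2. Minimizers of the penalty Lagrangian

Let $X$ be a nonempty convex set in a real vector space, and let $f_0,\dots,f_m$ be finite convex functions on $X$. A sequence in $X$ is *asymptotically feasible* if its violations tend to zero. The *asymptotic optimal value* $p$ is the infimum of $\limsup f_0(x^k)$ over these sequences, and one that attains it is *asymptotically minimizing*.

We assume throughout that $p$ is finite. Then $\sup g_r=p$ [18, Theorem 3.2 and Section 4]. A *dual solution* is a vector $\bar y$ with $g_r(\bar y)=p$. Minimization in each coordinate shows that

$$L_r(x,y)=\min\{f_0(x)+y\cdot u+r|u|^2:\ u\ge f(x)\},\tag{2.1}$$

with the minimum at $u(x,y)=\max\{f(x),-y/2r\}$. We call $x\in X$ an *$\alpha$-minimizer at $y$* if $L_r(x,y)\le g_r(y)+\alpha$. Whenever $\alpha=0$ is used, the minimizers called for are assumed to exist.

Errors are handled by a parameter $\theta\in[0,\frac14]$, and we write $\omega=1-2\theta$. The value $\theta=0$ is permitted only if $\alpha=0$, and then $\alpha/\theta$ means $0$.

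Fix $y\in\mathbb R^m$, and let $K$ be the closure of

$$\{(\varphi,u):\ u\ge f(x)\ \text{ and }\ \varphi\ge f_0(x)+y\cdot u-p\ \text{ for some }x\in X\}.$$

This set is convex, and it contains $(0,0)$ by the definition of $p$. By (2.1),

$$g_r(y')-p=\inf\{\varphi+(y'-y)\cdot u+r|u|^2:\ (\varphi,u)\in K\}.\tag{2.2}$$

**Lemma 2.1.** *Let $(\varphi,u)\in K$. If the gap of $y$ is at most $\varepsilon$, then*

$$\varphi+r|u|^2+\varepsilon\ge0.\tag{2.3}$$

*If $\bar y$ is a dual solution, then*

$$\varphi+(\bar y-y)\cdot u\ge0.\tag{2.4}$$

*If $x'$ is an $\alpha$-minimizer at $y'$, and $u'=u(x',y')$, $\varphi'=f_0(x')+y\cdot u'-p$, $v'=y'-y+2ru'$, then*

$$\varphi-\varphi'+v'\cdot(u-u')+\theta r|u-u'|^2+\alpha/\theta\ge0.\tag{2.5}$$

*Proof.* Inequality (2.3) follows from (2.2) with $y'=y$. For (2.4), apply (2.2) with $y'=\bar y$ to the point $\mu(\varphi,u)\in K$, divide by $\mu$, and let $\mu\downarrow0$.

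The pair $(\varphi',u')$ attains the infimum in (2.2) to within $\alpha$. Comparing it with $(1-\mu)(\varphi',u')+\mu(\varphi,u)$ gives

$$\mu\,[\varphi-\varphi'+v'\cdot(u-u')]+\mu^2r|u-u'|^2\ge-\alpha,\qquad 0<\mu\le1.$$

Divide by $\mu$ and take $\mu=\theta$, or let $\mu\downarrow0$ if $\theta=0$. ∎

## 3. Reduction to $N$ unconstrained minimizations

From now on, subscripts on $x$, $y$, $u$ and $v$ number vectors rather than coordinates. Put

$$s_1=1,\qquad s_i=\sqrt2\quad(i\ge2),\qquad W_N=s_1+\dots+s_N=1+\sqrt2\,(N-1).$$

The *basic scheme* starts from $y_1=y$. At step $i$ it takes an $\alpha$-minimizer $x_i$ at $y_i$ and sets

$$u_i=u(x_i,y_i),\qquad U_i=\sum_{j\le i}s_ju_j,\qquad y_{i+1}=y_i+2r\big(u_i+\sqrt2\,\omega\,U_i\big).\tag{3.1}$$

Its output after $N$ steps is $x=W_N^{-1}\sum_{i\le N}s_ix_i$. If the term $U_i$ were deleted, (3.1) would be the method of multipliers.

**Theorem 3.1.** *Let $\{y^k\}$ be a bounded maximizing sequence for $g_r$, with gaps $\varepsilon_k$. Let $x^k$ be the output of $N_k$ steps of the basic scheme started at $y^k$, with parameters $\alpha_k,\theta_k$ such that $N_k\alpha_k/\theta_k\to0$. Then $\{x^k\}$ is asymptotically minimizing for (P). More precisely, with*

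$$\delta_k=\frac{\varepsilon_k+N_k\alpha_k/\theta_k}{1-2\theta_k},$$

*one has for each $k$*

$$|f(x^k)_+|\le\frac{(\delta_k/r)^{1/2}}{W_{N_k}},\tag{3.2}$$

$$f_0(x^k)\le p+|y^k|\,\frac{(\delta_k/r)^{1/2}}{W_{N_k}}+9\delta_k.\tag{3.3}$$

The choice $N_k=1$, $\theta_k=\frac14$ gives [18, Theorem 4.1]. The choice $\alpha_k=\theta_k=0$ gives (1.1).

We derive the theorem from an estimate for a larger family of schemes. Let $\tau\ge0$, and let $\Delta$ be the unit simplex in $\mathbb R^N$. Given $A_0\ge0$, $B\ge0$, $t\in\mathbb R^N_+$ and $\lambda\in\Delta$, define

$$A_i=A_{i-1}+t_i+\tau\lambda_i,\qquad C_1=A_1-\tfrac12A_0,\qquad C_i=A_i\quad(i\ge2).$$

We call $(A_0,B,t,\lambda)$ a *weight system* for $\tau$ if

$$\lambda_i^2+t_i^2/B\le2C_i,\qquad i=1,\dots,N.\tag{3.4}$$

When $B=0$ we require $t=0$, and all quotients by $B$ are read as $0$.

The *weighted scheme* also starts from $y_1=y$ and takes $\alpha$-minimizers $x_i$ at $y_i$. It sets

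$$u_i=u(x_i,y_i),\qquad v_i=y_i-y+2ru_i,\qquad S_i=\sum_{j\le i}\lambda_ju_j,\qquad T_i=\sum_{j\le i}t_ju_j,$$

and determines $y_i$ for $i\ge2$ from

$$A_i(y_i-y)=A_{i-1}v_{i-1}+2r\omega\big(\lambda_iS_{i-1}+t_iT_{i-1}/B\big).\tag{3.5}$$

If $A_i=0$, both sides vanish and we take $y_i=y$. With $v_0=S_0=T_0=0$, equation (3.5) holds for $i=1$ as well. The output is $x=\sum\lambda_ix_i$.

**Lemma 3.2.** *Let the gap of $y$ be at most $\varepsilon$. If $B>0$, let there be a dual solution within distance $R$ of $y$. Then the output $x$ and the vector $u=S_N$ satisfy $u\ge f(x)$ and*

$$\tau\,[f_0(x)+y\cdot u-p]+\omega r|u|^2\le A_0\varepsilon+\frac{BR^2}{4\omega r}+\frac\alpha\theta\sum_{i=1}^NA_i.\tag{3.6}$$

*Proof.* All sums run from $1$ to $N$. Put $\varphi_i=f_0(x_i)+y\cdot u_i-p$ and $(\varphi_{N+1},u_{N+1})=(0,0)$. All these pairs lie in $K$. By convexity, $u\ge f(x)$ and $f_0(x)+y\cdot u-p\le\sum\lambda_i\varphi_i$.

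Multiply (2.3), taken at $(\varphi_1,u_1)$, by $A_0$. For $i=1,\dots,N$, multiply (2.5), taken for $x_i$ at the point $(\varphi_{i+1},u_{i+1})$, by $A_i$. Adding these inequalities gives

$$\sum(t_i+\tau\lambda_i)\varphi_i+Z\le A_0\varepsilon+\frac\alpha\theta\sum A_i,\tag{3.7}$$

where

$$Z=\sum u_i\cdot(A_iv_i-A_{i-1}v_{i-1})-rA_0|u_1|^2-\theta r\sum A_i|u_{i+1}-u_i|^2.$$

By (3.5), the first two terms of $Z$ add up to

$$2r\sum C_i|u_i|^2+2r\omega\sum u_i\cdot\big(\lambda_iS_{i-1}+t_iT_{i-1}/B\big).$$

The $A_i$ are nondecreasing and $A_1\le2C_1$, so

$$\sum A_i|u_{i+1}-u_i|^2\le2\sum A_i\big(|u_{i+1}|^2+|u_i|^2\big)\le4\sum C_i|u_i|^2.$$

Using $1-2\theta=\omega$ and then (3.4), we obtain

$$Z\ge\omega r\sum\Big[(\lambda_i^2+t_i^2/B)|u_i|^2+2u_i\cdot\big(\lambda_iS_{i-1}+t_iT_{i-1}/B\big)\Big]=\omega r\big(|S_N|^2+|T_N|^2/B\big).$$

If $B=0$, this and (3.7) give (3.6). If $B>0$, we use in addition the consequence of (2.4) that

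$$\sum t_i\varphi_i\ge-R|T_N|\ge-\frac{\omega r|T_N|^2}{B}-\frac{BR^2}{4\omega r}.\qquad∎$$

*Proof of Theorem 3.1.* We drop the index $k$. For $n\le N$, the choice

$$\tau=B=0,\qquad t=0,\qquad A_0=W_n^{-2},\qquad\lambda_i=s_i/W_n\tag{3.8}$$

is a weight system of length $n$, with equality in (3.4). For this system (3.5) reduces to (3.1). Lemma 3.2 therefore gives

$$|U_n|\le M:=(\delta/r)^{1/2},\qquad n=1,\dots,N.$$

Since $f(x)\le U_N/W_N$, we have (3.2).

It also follows that $|u_i|\le\sqrt2M$, and hence $|y_{i+1}-y_i|\le4\sqrt2\,rM$. Summation by parts yields

$$\Big|\sum_{i=1}^N(y_i-y)\cdot s_iu_i\Big|=\Big|\sum_{i=1}^{N-1}(y_{i+1}-y_i)\cdot(U_N-U_i)\Big|\le8\sqrt2\,(N-1)\,rM^2\le8W_N\delta.$$

Now $f_0(x_i)+y_i\cdot u_i\le L_r(x_i,y_i)\le p+\alpha$. Averaging with the weights $s_i/W_N$ gives

$$f_0(x)\le p+\alpha+|y|M/W_N+8\delta.$$

As $\alpha\le\delta$, this proves (3.3). Finally, $\delta_k\to0$ and $\{y^k\}$ is bounded, so $\{x^k\}$ is asymptotically feasible with $\limsup f_0(x^k)\le p$. ∎

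## 4. Duality between methods and worst problems

Fix $N\ge1$, $\varepsilon>0$, $R>0$ and $\tau\ge0$. An *instance* is a problem (P) as in Section 2, with any number of constraints, together with a vector $y$ that has gap at most $\varepsilon$ and lies within distance $R$ of a dual solution. Each term of a bounded maximizing sequence furnishes an instance, with a common $R$, because the cluster points of such a sequence are dual solutions.

A *method* is a deterministic rule that knows $r,N,\varepsilon,R,\tau,X,m$ and $y$. It chooses arbitrary vectors $y_1,\dots,y_N$ in succession. After choosing $y_i$ it receives an $\alpha$-minimizer $x_i$ at $y_i$, together with $f_0(x_i)$ and $f(x_i)$. At the end it outputs any point $x\in X$. The error of $x$ is

$$E_\tau(x)=\min\{\tau\,[f_0(x)+y\cdot u-p]+r|u|^2:\ u\ge f(x)\}.$$

Thus $E_0(x)=r|f(x)_+|^2$. For $\tau>0$ one has $E_\tau(x)=\tau[L_{r/\tau}(x,y)-p]$, which takes both objective and feasibility into account. The *worst-case error* of a method is the supremum of $E_\tau(x)$ over all instances and all permissible answers.

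**Theorem 4.1.** *For exact minimizations $(\alpha=0)$, the least worst-case error of any method is*

$$V_N(\varepsilon,R,\tau)=\min\Big\{A_0\varepsilon+\frac{BR^2}{4r}:\ (A_0,B,t,\lambda)\text{ is a weight system for }\tau\Big\}.\tag{4.1}$$

*It is attained by the weighted scheme with $\theta=0$ and a minimizing weight system.*

The proof interprets the Lagrange multipliers of the convex program (4.1) as the coefficients of a worst problem. For $d\in\mathbb R^N_+$ put $F_i=d_i+\dots+d_N$ and $F_{N+1}=0$. Call $d$ *admissible* if

$$F_1-\tfrac12d_1\le\varepsilon,\qquad\sum_{i=1}^N\frac{F_i^2}{d_i}\le\frac{R^2}{2r}.\tag{4.2}$$

Here $0/0=0$, and a positive number divided by $0$ is $+\infty$. Define

$$\Phi_\alpha(d)=\min_{\lambda\in\Delta}\sum_{i=1}^N\Big[\tfrac12(d_i+\alpha)\lambda_i^2-\tau F_i\lambda_i\Big].$$

**Lemma 4.2.** *The minimum in (4.1) is attained, and it equals the maximum of $\Phi_0(d)$ over admissible $d$.*

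*Proof.* Condition (3.4) is equivalent to the closed conditions $\lambda_i^2\le2C_i$ and $t_i^2\le B(2C_i-\lambda_i^2)$. On a level set of the objective, $A_0$ and $B$ are bounded. So are the $t_i$, by induction from $t_i^2\le2B(A_{i-1}+t_i+\tau)$. The minimum is therefore attained.

Increasing $B$ preserves (3.4), so the infimum is unchanged if we require $B>0$. On that domain the constraint functions $\frac12(\lambda_i^2+t_i^2/B)-C_i$ are finite and convex. They can all be made negative by taking $A_0$ large. Under this Slater condition, the optimal value is the maximum over multipliers $d\ge0$ of the infimum of the Lagrangian [17, Corollary 28.2.1].

Since $\sum d_iC_i=A_0(F_1-\frac12d_1)+\sum F_i(t_i+\tau\lambda_i)$, the Lagrangian is

$$A_0\big(\varepsilon-F_1+\tfrac12d_1\big)+\Big[\frac{BR^2}{4r}+\sum\Big(\frac{d_it_i^2}{2B}-F_it_i\Big)\Big]+\sum\Big(\tfrac12d_i\lambda_i^2-\tau F_i\lambda_i\Big).$$

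The infimum of the bracket over $t\ge0$ is $\frac B2\big(R^2/2r-\sum F_i^2/d_i\big)$. Hence the infimum of the Lagrangian is $\Phi_0(d)$ if (4.2) holds, and $-\infty$ otherwise. ∎

**Lemma 4.3.** *Let $\alpha\ge0$, and let $d$ be admissible with positive entries. Then every method has worst-case error at least $\Phi_\alpha(d)$. This is so already for linear programs in which $X$ is a simplex and $y=0$.*

*Proof.* Take an integer $n>N$ and put $\beta=1-N/n$. Let $m=Nn$, and divide the coordinates of $\mathbb R^m$ into $N$ blocks of size $n$. Let $X$ be the unit simplex with vertices $e_1,\dots,e_{N+n}$, and let $y=0$. The functions $f_0$ and $f$ will be linear, and we assign their values at the vertices while the method runs.

*The construction.* When $y_i$ has been chosen, select a unit vector $w_i$, supported in block $i$, such that

$$w_i\cdot(y_j)_+=0\quad(j\le i),\qquad|(w_i)_+|^2\ge\beta.\tag{4.3}$$

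To see that this is possible, let $\Pi$ be the orthogonal projector, within block $i$, onto the vectors satisfying these equations. Its trace is at least $n-N$, so some diagonal entry $\Pi_{ll}$ is at least $\beta$. The $l$-th column of $\Pi$, normalized, has $l$-th coordinate $\Pi_{ll}^{1/2}$ and serves as $w_i$.

Now set

$$f_0(e_i)=-\beta F_i,\qquad f(e_i)=a_iw_i,\qquad a_i=\big((\beta d_i+\alpha)/2r\big)^{1/2}.$$

Answer with a point $x_i$ minimizing $L_r(\cdot,y_i)$ over the face spanned by $e_1,\dots,e_i$.

When the output has been announced, choose $\nu>N$ such that the output puts weight at most $1/n$ on $e_\nu$. Set $f_0(e_\nu)=0$ and $f(e_\nu)=0$. Give all remaining vertices the same values as $e_1$.

*The answers are permissible.* Fix $i$, and put $z=(y_i+2rf(x_i))_+$ and $\ell=f_0+z\cdot f$. The linear function $\ell$ is the differential of the convex function $L_r(\cdot,y_i)$ at $x_i$. It therefore suffices to show that $\ell\ge\ell(x_i)-\alpha$ at every vertex.

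By the choice of $x_i$, we have $\ell\ge\ell(x_i)$ at $e_1,\dots,e_i$ and at the copies of $e_1$. On block $i$, the vector $f(x_i)$ has norm at most $a_i$. Since taking positive parts is nonexpansive,

$$w_i\cdot z=w_i\cdot\big(z-(y_i)_+\big)\le2ra_i.$$

Consequently

$$\ell(x_i)\le\ell(e_i)\le-\beta F_i+2ra_i^2=-\beta F_{i+1}+\alpha.$$

For $i<j\le N$, the vector $z$ agrees with $(y_i)_+$ on block $j$. Hence (4.3) gives $\ell(e_j)=-\beta F_j\ge-\beta F_{i+1}$. Also $\ell(e_\nu)=0\ge-\beta F_{i+1}$. Thus $x_i$ is an $\alpha$-minimizer over all of $X$.

*The problem is an instance.* The vector

$$\bar y=\sum_{i=1}^N\frac{\beta F_i}{a_i\,|(w_i)_+|^2}\,(w_i)_+\ \ge0$$

makes $f_0+\bar y\cdot f$ vanish on $X$. Since $e_\nu$ is feasible with value $0$, it follows that $p=0$, and by (2.1) that $\bar y$ is a dual solution. By (4.3) and (4.2),

$$|\bar y|^2\le2r\sum F_i^2/d_i\le R^2.$$

For $x\in X$ and $i\le N$, let $\mu_i$ be the weight of $x$ on $e_i$, the weight on the copies being counted in $\mu_1$. Then

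$$f_0(x)=-\beta\sum F_i\mu_i,\qquad r|f(x)_+|^2\ge\tfrac12\beta\sum(\beta d_i+\alpha)\mu_i^2.\tag{4.4}$$

As $\sum F_i\mu_i\le F_2+d_1\mu_1$, we get

$$-L_r(x,0)\le F_2+d_1\big(\beta\mu_1-\tfrac12\beta^2\mu_1^2\big)\le F_2+\tfrac12d_1\le\varepsilon.$$

So the gap of $y=0$ is at most $\varepsilon$.

*The error.* For the output $x$ we have $1-1/n\le\sum\mu_i\le1$. Since $y=0$, (4.4) gives

$$E_\tau(x)=\tau f_0(x)+r|f(x)_+|^2\ge\sum\Big[\tfrac12\beta(\beta d_i+\alpha)\mu_i^2-\tau\beta F_i\mu_i\Big].$$

As $n\to\infty$, $\beta$ tends to $1$ and the distance from $\mu$ to $\Delta$ tends to $0$. The lower limit of the right side is therefore at least $\Phi_\alpha(d)$. ∎

*Proof of Theorem 4.1.* Lemma 3.2, with $\alpha=\theta=0$ and minimizing weights, gives $E_\tau(x)\le V_N$ on every instance.

For the reverse inequality, note that $V_N\ge0$. If $V_N=0$, use the instance with $y=0$ in which all functions vanish. If $V_N>0$, take a maximizing $d$ in Lemma 4.2. Its entries are positive, since if $d_i=0$, the $i$-th vertex of $\Delta$ would show $\Phi_0(d)\le0$. Lemma 4.3 then applies. ∎

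## 5. Sharp rates of convergence

By Theorem 4.1, the least violation that can be guaranteed after $N$ exact minimizations is

$$\sigma_N(\varepsilon,R)=\big(V_N(\varepsilon,R,0)/r\big)^{1/2}.$$

For $\tau=0$ and positive $d$ we have $\Phi_0(d)=\frac12\big(\sum1/d_i\big)^{-1}$. Lemma 4.2 therefore says that

$$\sigma_N^2=\frac1{2rH},\qquad H=\min\Big\{\sum_{i=1}^N\frac1{d_i}:\ d\text{ positive and admissible}\Big\}.\tag{5.1}$$

We first treat the case that eventually occurs along a bounded maximizing sequence when $N$ and $R$ are held fixed.

**Theorem 5.1.** *One always has $\sigma_N(\varepsilon,R)\le(\varepsilon/r)^{1/2}/W_N$. If $R\ge2N(r\varepsilon)^{1/2}$, equality holds, so that the basic scheme with $\theta=0$ is optimal. Under the same condition, every method using $\alpha$-minimizers has worst-case violation at least*

$$\Big(\frac{\varepsilon}{rW_N^2}+\frac{\alpha}{2rN}\Big)^{1/2},\tag{5.2}$$

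*and the basic scheme with $\theta=\frac14$ guarantees at most four times this amount.*

*Proof.* The first bound is Lemma 3.2 for the weights (3.8). For $\theta=\frac14$, the same lemma bounds the squared violation by $(2\varepsilon+8N\alpha)/(rW_N^2)$. Since $W_N\ge N$, this is at most $16$ times the square of (5.2).

For the lower bound, take $d_i=2\varepsilon/(s_iW_N)$. Then $F_1-\frac12d_1=\varepsilon$ and $\sum1/d_i=W_N^2/2\varepsilon$. Because $F_i\le2\varepsilon$ and $F_i\le Nd_i$,

$$\sum F_i^2/d_i\le2\varepsilon N^2\le R^2/2r.$$

Thus $d$ is admissible. For $\tau=0$,

$$\Phi_\alpha(d)\ge\Phi_0(d)+\frac{\alpha}{2N}=\frac{\varepsilon}{W_N^2}+\frac\alpha{2N}.$$

Lemma 4.3 gives (5.2), and the case $\alpha=0$ gives the equality. ∎

For larger $N$, the bound on the distance begins to matter. For $0<\psi\le\pi/2$ put

$$I_\pm(\psi)=\frac{\psi\pm\sin\psi\cos\psi}{2\psi^2}.$$

**Theorem 5.2.** *For all $N$, $\varepsilon$ and $R$,*

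$$\sigma_N(\varepsilon,R)\le\frac{\pi R}{2rN^2}.\tag{5.3}$$

*Suppose that $N\to\infty$, with $\varepsilon$ and $R$ allowed to vary, and that $R^2/(2r\varepsilon N^2)\to I_-(\psi)\cot\psi$ for some $\psi\in(0,\pi/2]$. Then*

$$\sigma_N(\varepsilon,R)\sim\frac{\psi^2}{(\psi^2-\sin^2\psi\cos^2\psi)^{1/2}}\cdot\frac{R}{rN^2}.\tag{5.4}$$

*In particular, for fixed $\varepsilon$ and $R$ the two sides of (5.3) are asymptotically equal.*

*Proof.* Put $Q=R^2/2r$, so that $\sigma_N=R/\big(2r(QH)^{1/2}\big)$. Let $d$ attain the minimum in (5.1), and let $a>0$. The interval $[F_{i+1},F_i]$ has length $d_i$, so

$$\frac{d_i}{a^2+F_i^2}\le\int_{F_{i+1}}^{F_i}\frac{d\xi}{a^2+\xi^2}.$$

For $j=1$, and for $j=2$ if $N\ge2$, Cauchy's inequality now yields

$$a^2H+Q\ge\sum_{i=j}^N\frac{a^2+F_i^2}{d_i}\ge\frac{a\,(N-j+1)^2}{\arctan(F_j/a)}.\tag{5.5}$$

Take $j=1$ and $a=(Q/H)^{1/2}$, and bound the arctangent by $\pi/2$. This gives $(QH)^{1/2}\ge N^2/\pi$, which is (5.3).

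Assertion (5.4) is equivalent to $QH/N^4\to I_+(\psi)I_-(\psi)$. For $\psi=\pi/2$, the lower estimate has just been proved. For $\psi<\pi/2$, take $j=2$ and $a=Q/(N^2I_-(\psi))$ in (5.5). Then $F_2\le\varepsilon$ and $\varepsilon/a\to\tan\psi$. Hence

$$\liminf aH/N^2\ge1/\psi-I_-(\psi)=I_+(\psi),$$

which is again the lower estimate.

For the upper estimate, let $\chi=\psi$ if $\psi<\pi/2$, and otherwise let $\chi\in(0,\pi/2)$ be arbitrary. Fix $\eta\in(0,1)$, and define a new vector $d$ through

$$F_i=b\tan\frac{(N+1-i)\chi}{N},\qquad b=\frac{(1-\eta)Q}{N^2I_-(\chi)}.$$

By the mean value theorem, $d_i=(b\chi/N)\sec^2\xi_i$ for some $\xi_i$ between $(N-i)\chi/N$ and $(N+1-i)\chi/N$. Convergence of Riemann sums gives

$$\sum\frac1{d_i}\sim\frac{N^2}{b\chi^2}\int_0^\chi\cos^2\xi\,d\xi=\frac{N^2I_+(\chi)}{b},\qquad\sum\frac{F_i^2}{d_i}\sim\frac{bN^2}{\chi^2}\int_0^\chi\sin^2\xi\,d\xi=(1-\eta)Q.$$

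Moreover $F_1/\varepsilon$ tends to $1-\eta$ if $\psi<\pi/2$, and to $0$ otherwise. So $d$ is admissible for large $N$, and

$$\limsup QH/N^4\le I_+(\chi)I_-(\chi)/(1-\eta).$$

It remains to let $\eta\to0$ and $\chi\to\psi$. ∎

A small weight on the objective makes the objective error decrease at the same order, at an arbitrarily small cost in the violation.

**Corollary 5.3.** *Let $\{y^k\}$ be a bounded maximizing sequence for $g_r$. Suppose we are given positive upper bounds $\varepsilon_k\to0$ for its gaps, and $R>0$ such that each $y^k$ is within distance $R$ of a dual solution. Choose any positive integers $N_k$ and any $\eta>0$, and write $\sigma^k=\sigma_{N_k}(\varepsilon_k,R)$. Let $x^k$ be the output of the optimal scheme of Theorem 4.1, started at $y^k$, with exact minimizations and $\tau=\eta r\sigma^k/R$. Then $\{x^k\}$ is asymptotically minimizing, and*

$$|f(x^k)_+|\le(1+\eta)\,\sigma^k,\qquad|f_0(x^k)-p|\le\Big[\frac R\eta+(1+\eta)\big(R+|y^k|\big)\Big]\sigma^k.$$

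*Proof.* We drop the index $k$. A weight system for $0$ is also one for $\tau$, so $V_N(\varepsilon,R,\tau)\le r\sigma^2$. Let $u$ be as in Lemma 3.2, and put $\varphi=f_0(x)+y\cdot u-p$. Then $\tau\varphi+r|u|^2\le r\sigma^2$, while $\varphi\ge-R|u|$ by (2.4).

It follows that $|u|^2\le\sigma^2+\eta\sigma|u|$, whence $|f(x)_+|\le|u|\le(1+\eta)\sigma$. It also follows that $\varphi\le R\sigma/\eta$, which gives the upper bound for $f_0(x)-p$. For the lower bound, apply (2.4) with $f(x)_+$ in place of $u$ to get $f_0(x)-p\ge-|\bar y|\,|f(x)_+|$. Finally, $\sigma^k\to0$ by Theorem 5.1. ∎

*Remark.* Classical acceleration is itself a weighted scheme. Put $c_0=0$ and $c_i=1+(1+c_{i-1}^2)^{1/2}$, so that $c_1+\dots+c_i=c_i^2/2$ and $c_N\sim N$. Take

$$A_0=B=0,\qquad t=0,\qquad\tau=2/c_N^2,\qquad\lambda_i=\tau c_i.$$

With $\alpha=\theta=0$, recursion (3.5) is then Güler's second method applied to the ordinary dual of (P). Lemma 3.2 and (2.4) bound its violation by $2R/(rc_N^2)$, which is the constant $2$ quoted in the introduction. The optimal schemes reach $\pi/2$ by keeping two sums of residuals: $T_i$ for the comparison with a dual solution, and $S_i$ for the primal point being assembled.
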